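# A short proof of the convergence bounds for geometrically tempered gradient flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Crucinio and Pathiraja (2026) showed that, along the geometrically tempered Wasserstein flow, the Kullback–Leibler divergence from the target is at most the usual exponentially decaying term plus an explicit bias. We give a short proof of this theorem, under the same hypotheses and with a constant that is never larger. The divergence from the target, penalised by a multiple of the divergence from the initial distribution, decreases along the flow. This removes both the cross term and the uniform-in-time moment estimate on which the original proof rests. The same functional gives their Fisher–Rao bound, shows that tempering never accelerates the Fisher–Rao flow, and handles the time discretisations.

## 1 Introduction

Many algorithms for sampling from a density $\pi$ approximate a gradient flow of the Kullback–Leibler (KL) divergence. The Wasserstein (W) flow is realised by the Langevin diffusion and converges exponentially under a log-Sobolev inequality (Vempala and Wibisono, 2019). The Fisher–Rao (FR) flow reweights mass and needs no such inequality (Chen et al., 2023; Carrillo et al., 2024).

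Geometric tempering steers either flow towards $\pi_t\propto\mu_0^{1-\lambda_t}\pi^{\lambda_t}$, where $\mu_0$ is the initial distribution. Chehab et al. (2025) analysed the tempered W flow by following the divergence from $\pi_t$. Habring and Zach (2026) extended that analysis to general paths, and Xin et al. (2026) obtained Rényi tracking bounds. Crucinio and Pathiraja (2026), henceforth [CP], proved a bound whose leading term is exactly that of the untempered flow. Each of these arguments has to control, along the dynamics, an error term created by the tempering.

Here we choose a functional for which that term has a favourable sign and can be dropped. We read tempering as a decreasing penalty on the divergence from $\mu_0$. Using a penalised energy as a Lyapunov function is classical for Tikhonov-regularised gradient flows (Attouch and Cominetti, 1996; Attouch and Czarnecki, 2010), and Chizat (2022) uses a related device for annealed mean-field Langevin dynamics. We have not seen it applied to the present bounds.

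The contributions are as follows, with propositions numbered as in [CP].

- We prove the main bound of [CP], for the tempered W flow, from one differentiation and the elementary Lemma 1 (Proposition 1).
- We deduce the tempered FR bound from the same lemma (Proposition 2). We show that tempering never speeds up that flow by adding two inequalities (Proposition 3).
- We carry the argument over to discrete time, where two of the three step size restrictions in [CP] become unnecessary (Proposition 4).

**Notation.** The probability densities $\pi=e^{-V_\pi}$ and $\mu_0=e^{-V_0}$ on $\mathbb R^d$ have $C^1$ potentials, and $\ell=\log(\pi/\mu_0)$. We write $D(\mu\|\nu)$ for the KL divergence and $I(\mu\|\nu)=\mathbb E_\mu\|\nabla\log(\mu/\nu)\|^2$ for the relative Fisher information. We set
$$J=D(\mu_0\|\pi)+D(\pi\|\mu_0).$$
For $\alpha\in[0,1]$, let $\rho_\alpha=\mu_0^{1-\alpha}\pi^\alpha/Z_\alpha$, where $Z_\alpha\in(0,1]$ is the normalising constant. We use the convention $0\cdot\infty=0$.

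## 2 Tempered PDEs as penalised flows

As in [CP], the schedule $\lambda:\mathbb R_+\to[0,1]$ is non-decreasing and weakly differentiable, that is, locally absolutely continuous. The moving target is $\pi_t=\rho_{\lambda_t}$, and all dynamics start from $\mu_0$.

For $\alpha\in(0,1]$ define
$$\Phi_\alpha(\mu)=D(\mu\|\pi)+\frac{1-\alpha}{\alpha}\,D(\mu\|\mu_0).$$
Expanding $\log\rho_\alpha$ gives the well-known identity (Grosse et al., 2013; van Erven and Harremoës, 2014)
$$\alpha\,\Phi_\alpha(\mu)=D(\mu\|\rho_\alpha)-\log Z_\alpha. \tag{1}$$
In particular, $\rho_\alpha$ minimises $\Phi_\alpha$. Note also that $\Phi_\alpha(\mu_0)=D(\mu_0\|\pi)$ for every $\alpha$.

**Lemma 1.** *If $\Phi_\alpha(\mu)\le D(\mu_0\|\pi)$, then $\Phi_\alpha(\mu)\le D(\mu\|\rho_\alpha)+(1-\alpha)J$.*

*Proof.* Evaluating (1) at $\pi$ shows that $-\log Z_\alpha\le(1-\alpha)D(\pi\|\mu_0)$. Hence
$$\alpha\Phi_\alpha(\mu)\le D(\mu\|\rho_\alpha)+(1-\alpha)D(\pi\|\mu_0).$$
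Add $1-\alpha$ times the hypothesis. ∎

### 2.1 Tempered Wasserstein dynamics

The tempered W flow is
$$\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi_t}\Big). \tag{2}$$
Its solution is the law of $X_t$, where $dX_t=\nabla\log\pi_t(X_t)\,dt+\sqrt2\,dB_t$ and $X_0\sim\mu_0$. We work under the hypothesis of [CP].

**Assumption 1.** For $i\in\{0,\pi\}$, the potential $V_i$ is $c_i$-strongly convex with $c_i>0$, and $\nabla V_i$ is $L_i$-Lipschitz.

Strong convexity implies dissipativity, $\langle x,\nabla V_i(x)\rangle\ge a_i\|x\|^2-b_i$, for instance with $a_i=c_i/2$ and any $b_i\ge\|\nabla V_i(0)\|^2/(2c_i)$. Fix any valid constants $a_i,b_i>0$ and put
$$L=\max(L_0,L_\pi),\qquad Q=\frac{d+b_0+b_\pi}{\min(a_0,a_\pi)}+\max\Big(\frac{b_0}{a_0},\frac{b_\pi}{a_\pi}\Big).$$

**Proposition 1 (Tempered W).** *Under Assumption 1, the solution of (2) satisfies, for all $t\ge0$,*
$$D(\mu_t\|\pi)\le e^{-2c_\pi t}D(\mu_0\|\pi)+2c_\pi J\int_0^te^{-2c_\pi(t-s)}(1-\lambda_s)\,ds. \tag{3}$$
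*Moreover, $J\le(L_0+L_\pi)Q$.*

Appendix B.1 contains the proof. The last assertion only translates the constant into Lipschitz and dissipativity parameters, and does not involve the flow.

For comparison, Proposition 1 of [CP] is (3) with $2c_\pi J$ replaced by a constant depending on those parameters. Their proof gives the value
$$A=d(L_0-c_\pi)+4L^2Q.$$
Since $c_\pi,a_\pi,L_\pi\le L$ and $Q\ge d/a_\pi$,
$$A-2c_\pi J\ \ge\ d(L_0-L)+4L^2Q-2L(L_0+L)Q\ =\ (L-L_0)(2LQ-d)\ \ge\ 0.$$
So (3) implies their result, explicit constant included.

The proof in [CP] differentiates $D(\mu_t\|\pi)$ alone. This leaves a cross term of unknown sign, which further integrations by parts turn into
$$(1-\lambda_t)\,\mathbb E_{\mu_t}\big[\Delta V_0-\Delta V_\pi-\langle\nabla V_\pi,\nabla V_0-\nabla V_\pi\rangle\big].$$
They then bound the integrand by a quadratic and invoke a uniform-in-time bound on $\mathbb E_{\mu_t}\|x\|^2$ (Chehab et al., 2025, Lemma 15).

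We need none of these steps, because the derivative of $\Phi_{\lambda_t}(\mu_t)$ is a sum of two non-positive terms. We exploit two features of the setting that their argument does not need: the schedule is monotone, and the flow starts where the penalty vanishes.

**Example 1.** If $\lambda\equiv0$ then $\mu_t\equiv\mu_0$. Letting $t\to\infty$ shows that any constant replacing $2c_\pi J$ in (3) is at least $2c_\pi D(\mu_0\|\pi)$. For $\mu_0=\mathcal N(0,1)$ and $\pi=\mathcal N(m,1)$ we have $J=2D(\mu_0\|\pi)$, so in this case our constant is within a factor of two of the best possible.

### 2.2 Tempered Fisher–Rao dynamics

The tempered FR flow is
$$\partial_t\mu_t=\mu_t\Big(\log\frac{\pi_t}{\mu_t}-\mathbb E_{\mu_t}\Big[\log\frac{\pi_t}{\mu_t}\Big]\Big). \tag{4}$$
Up to terms constant in $x$, the function $h_t=\log(\mu_t/\mu_0)$ solves $\partial_th_t=-h_t+\lambda_t\ell$ with $h_0=0$. Solving and normalising recovers the formula of [CP]:
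$$\mu_t=\rho_{\alpha_t},\qquad \alpha_t=\int_0^te^{s-t}\lambda_s\,ds\ \le\ 1-e^{-t}. \tag{5}$$
The untempered flow, with $\lambda\equiv1$, is $\mu_t^{\rm FR}=\rho_{1-e^{-t}}$.

**Assumption 2.** The second moments of $\mu_0$ and $\pi$ are at most $B$, and $|\ell(x)|\le M(1+\|x\|^2)$.

**Proposition 2 (Tempered FR).** *For every $\alpha\in[0,1]$, $D(\rho_\alpha\|\pi)\le(1-\alpha)J$. In particular, under Assumption 2 the solution of (4) satisfies*
$$D(\mu_t\|\pi)\le 2M(1+B)(1-\alpha_t).$$

This is Lemma 1 at $\mu=\rho_\alpha$ (Appendix B.2). The bound in [CP] is
$$M(1-\alpha_t)\big[2+B+Be^{M(1+B)(1-\alpha_t)}\big],$$
and ours replaces the exponential by $1$. The first inequality of Proposition 2 is not new in substance: after a time change it also follows from the dual gradient dominance inequality of Carrillo et al. (2024) for the untempered flow.

The next statement needs neither assumption.

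**Proposition 3.** *The map $\alpha\mapsto D(\rho_\alpha\|\pi)$ is non-increasing on $[0,1]$. Hence the solution of (4) satisfies $D(\mu_t\|\pi)\ge D(\mu_t^{\rm FR}\|\pi)$. More precisely,*
$$D(\mu_t\|\pi)=D(\mu^{\rm FR}_t\|\pi)+\int_{\alpha_t}^{1-e^{-t}}(1-u)\operatorname{Var}_{\rho_u}(\ell)\,du. \tag{6}$$

See Appendix B.3. The monotonicity uses only the fact that $\rho_\alpha$ minimises $\Phi_\alpha$. For formula (6) we claim no new idea: we write the calculation of [CP] in terms of the cumulant generating function, as in Domingo-Enrich and Pooladian (2023).

### 2.3 Discrete time convergence

Let $(\lambda_n)_{n\ge0}$ be non-decreasing in $[0,1]$, and let $\pi_n=\rho_{\lambda_n}$.

#### 2.3.1 Tempered unadjusted Langevin algorithm

Let $\mu_n$ be the law of
$$X_n=X_{n-1}+\gamma_n\nabla\log\pi_n(X_{n-1})+\sqrt{2\gamma_n}\,\xi_n,$$
where the $\xi_n$ are independent standard Gaussian vectors. For $n\ge1$ put
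$$c_n=(1-\lambda_n)c_0+\lambda_nc_\pi,\qquad L_n=(1-\lambda_n)L_0+\lambda_nL_\pi,\qquad w_{k,n}=e^{-\sum_{i=k+1}^n\gamma_ic_i}.$$

**Proposition 4.** *Under Assumption 1, if $0<\gamma_n\le c_n/(4L_n^2)$ for all $n\ge1$, then*
$$D(\mu_n\|\pi)\le w_{0,n}D(\mu_0\|\pi)+\min\Big\{A',\ \sum_{k=1}^nw_{k,n}\big(6\gamma_k^2dL_k^2+(1-\lambda_k)A'\big)\Big\}.$$
*Here $A'\le Cd$, and $C$ depends only on $c_i,L_i,a_i,b_i$ for $i\in\{0,\pi\}$.*

The proof is in Appendix C. The second entry of the minimum is the form obtained by iterating the one-step inequality of [CP]. The sum printed in their Proposition 4 is indexed differently. With their convention $\lambda_0=0$, its first term is at least $A'$, so the printed statement follows from the first entry.

#### 2.3.2 Tempered entropic mirror descent

For $\gamma_n\in[0,1]$, the scheme $\mu_n\propto\mu_{n-1}^{1-\gamma_n}\pi_{n-1}^{\gamma_n}$ gives $\mu_n=\rho_{\alpha_n}$, where
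$$\alpha_0=0,\qquad\alpha_n=(1-\gamma_n)\alpha_{n-1}+\gamma_n\lambda_{n-1}.$$
Proposition 2 yields $D(\mu_n\|\pi)\le(1-\alpha_n)J$. By induction, $\alpha_n$ is largest when $\lambda\equiv1$. By Proposition 3, no tempered iterate is closer to $\pi$ in KL than the corresponding untempered one.

## 3 Discussion

The W and FR bounds are two uses of Lemma 1. Its hypothesis holds for the W flow because the penalised divergence decreases in time. It holds for the FR flow because each $\mu_t$ minimises a penalised divergence. In both cases the cost of tempering is governed by the single number $J$.

The W argument depends on the monotonicity of the schedule and does not cover cyclical schedules. We have not revisited the remaining results of [CP], which concern the Wasserstein–Fisher–Rao flow, a product-form rate for mirror descent, and adaptive schedules.

## A Preliminary results

Besides the weak lower semicontinuity of $D(\cdot\|\pi)$, Proposition 1 uses two standard facts. The proof in [CP] uses both as well.

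**Log-Sobolev inequality** (Bakry and Émery, 1985). If $\nu$ has a $c$-strongly convex potential, then $I(\mu\|\nu)\ge2cD(\mu\|\nu)$ for all $\mu$. The potential of $\pi_t$ is at least $\lambda_tc_\pi$-strongly convex, so
$$I(\mu\|\pi_t)\ge2\lambda_tc_\pi D(\mu\|\pi_t). \tag{7}$$

**Chain rule.** Under Assumption 1, let $\mu_t$ solve (2) and let $\nu\in\{\mu_0,\pi\}$. Then $t\mapsto D(\mu_t\|\nu)$ is locally absolutely continuous on $[0,\infty)$, and for almost every $t$
$$\frac{d}{dt}D(\mu_t\|\nu)=-\mathbb E_{\mu_t}\Big\langle\nabla\log\frac{\mu_t}{\nu},\nabla\log\frac{\mu_t}{\pi_t}\Big\rangle. \tag{8}$$

This is the usual integration by parts, and it needs no extra regularity. The drift is globally Lipschitz, and $\mu_0$ has finite entropy and second moment. Hence the second moment of $\mu_t$ is locally bounded in time and its Fisher information is locally integrable in time (Bogachev et al., 2015, Section 7.4). The Wasserstein chain rule for relative entropy then applies (Ambrosio et al., 2008, Sections 10.1.2 and 10.4).

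Only Proposition 4 uses the following result, which concerns a fixed target.

**One Langevin step** (Vempala and Wibisono, 2019, Lemma 3). Let $\nu$ have a $c$-strongly convex potential with $K$-Lipschitz gradient. Let $\mu'$ be obtained from $\mu$ by one unadjusted Langevin step towards $\nu$, of size $0<\gamma\le c/(4K^2)$. Then
$$D(\mu'\|\nu)\le e^{-\gamma c}D(\mu\|\nu)+6\gamma^2dK^2. \tag{9}$$

## B Continuous time convergence

### B.1 Proof of Proposition 1

Suppose first that $\lambda_0>0$, and let $\varphi(t)=\Phi_{\lambda_t}(\mu_t)$, a locally absolutely continuous function. Since
$$\nabla\log\frac{\mu_t}{\pi}+\frac{1-\lambda_t}{\lambda_t}\nabla\log\frac{\mu_t}{\mu_0}=\frac1{\lambda_t}\nabla\log\frac{\mu_t}{\pi_t},$$
(8), (7) and $\dot\lambda_t\ge0$ give, almost everywhere,
$$\varphi'(t)=-\frac{I(\mu_t\|\pi_t)}{\lambda_t}-\frac{\dot\lambda_t}{\lambda_t^2}D(\mu_t\|\mu_0)\le-2c_\pi D(\mu_t\|\pi_t).$$
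Thus $\varphi(t)\le\varphi(0)=D(\mu_0\|\pi)$. Lemma 1 therefore applies to $\mu_t$, and the last display becomes
$$\varphi'(t)\le-2c_\pi\varphi(t)+2c_\pi J(1-\lambda_t).$$
Multiply by $e^{2c_\pi t}$, integrate, and use $D(\mu_t\|\pi)\le\varphi(t)$. This proves (3).

*The case $\lambda_0=0$.* Apply the above to the schedule $\max(\lambda_t,\varepsilon)$, for which the right side of (3) is no larger. Let $X^\varepsilon$ be the corresponding diffusion, with the same initial point and Brownian motion as $X$. The drifts are $L$-Lipschitz and differ by at most $\varepsilon\|\nabla\ell\|$, so Grönwall's lemma gives
$$\|X^\varepsilon_t-X_t\|\le\varepsilon e^{Lt}\int_0^t\|\nabla\ell(X_s)\|\,ds\longrightarrow0\quad\text{almost surely as }\varepsilon\to0.$$
Lower semicontinuity of $D(\cdot\|\pi)$ yields (3).

*The size of $J$.* Let $x_i$ minimise $V_i$ and put $U_i=V_i-V_i(x_i)$. Dissipativity at $x_i$ gives $\|x_i\|^2\le b_i/a_i$, so
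$$0\le U_i(x)\le\tfrac12L_i\|x-x_i\|^2\le L_i(\|x\|^2+b_i/a_i).$$
Since $\int\langle x,\nabla V_i\rangle e^{-V_i}dx=d$, dissipativity also gives $\int\|x\|^2e^{-V_i}dx\le(d+b_i)/a_i$. Therefore
$$J=\mathbb E_{\mu_0}[U_\pi-U_0]+\mathbb E_\pi[U_0-U_\pi]\le\mathbb E_{\mu_0}[U_\pi]+\mathbb E_\pi[U_0]\le(L_0+L_\pi)Q.\qquad∎$$

### B.2 Proof of Proposition 2

The case $\alpha=0$ is immediate. For $\alpha>0$, minimality gives $\Phi_\alpha(\rho_\alpha)\le\Phi_\alpha(\mu_0)=D(\mu_0\|\pi)$. By Lemma 1,
$$D(\rho_\alpha\|\pi)\le\Phi_\alpha(\rho_\alpha)\le(1-\alpha)J.$$
Under Assumption 2, $J=\mathbb E_\pi[\ell]-\mathbb E_{\mu_0}[\ell]\le2M(1+B)$. Now use (5). ∎

### B.3 Proof of Proposition 3

Write $H(\alpha)=D(\rho_\alpha\|\pi)$. Let $0<\alpha<\beta<1$, and put $r=(1-\alpha)/\alpha$ and $r'=(1-\beta)/\beta$, so that $r>r'>0$. Minimality gives
$$\Phi_\alpha(\rho_\alpha)\le\Phi_\alpha(\rho_\beta),\qquad\Phi_\beta(\rho_\beta)\le\Phi_\beta(\rho_\alpha),$$
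and all the divergences involved are finite by (1). Add $r'$ times the first inequality to $r$ times the second. The penalties cancel, leaving
$$(r-r')\big(H(\alpha)-H(\beta)\big)\ge0.$$
The endpoints follow from $H(1)=0\le H(\beta)\le\Phi_\beta(\rho_\beta)\le\Phi_\beta(\mu_0)=H(0)$.

For (6), let $\psi(u)=\log Z_u=\log\mathbb E_{\mu_0}[e^{u\ell}]$. This cumulant generating function is finite on $[0,1]$. It is therefore smooth on $(0,1)$, with $\psi'(u)=\mathbb E_{\rho_u}[\ell]$ and $\psi''(u)=\operatorname{Var}_{\rho_u}(\ell)$. From $\log(\rho_u/\pi)=-(1-u)\ell-\psi(u)$ we get
$$H(u)=-(1-u)\psi'(u)-\psi(u),\qquad H'(u)=-(1-u)\psi''(u).$$
Integrating gives (6) when $\alpha_t>0$.

If $\alpha_t=0$ and $t>0$, let the lower limit $u$ decrease to $0$. The integral converges by monotone convergence. Also $\rho_u\to\mu_0$ in $L^1$ by dominated convergence, so lower semicontinuity and $H(u)\le H(0)$ give $H(u)\to H(0)$. The case $t=0$ is trivial. ∎

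## C Discrete time convergence

### C.1 Proof of Proposition 4

To avoid dividing the discretisation error by a small $\lambda_n$, we centre the penalty slightly behind $\mu_0$ on the geometric path. Put $\eta=c_0/L_\pi$ and $\nu\propto\mu_0^{1+\eta}\pi^{-\eta}$. The potential $(1+\eta)V_0-\eta V_\pi$ is $\eta c_0$-strongly convex, so $\nu$ is a well-defined probability density.

Let $r_n=(1-\lambda_n)/(\lambda_n+\eta)$. This sequence is non-increasing, and $r_n\le(1-\lambda_n)/\eta$. Since $\pi_n^{1+r_n}\propto\pi\nu^{r_n}$, we have as in (1)
$$\Psi_n(\mu):=D(\mu\|\pi)+r_nD(\mu\|\nu)=(1+r_n)D(\mu\|\pi_n)+m_n,$$
where $m_n=\min\Psi_n\le\Psi_n(\pi)=r_nD(\pi\|\nu)$.

Set $\theta_n=e^{-\gamma_nc_n}$ and $\delta_n=6\gamma_n^2dL_n^2$. The step size condition gives $\gamma_nc_n\le1/4$ and
$$\delta_n\le\tfrac32d\gamma_nc_n\le2d(1-\theta_n).$$
With $C_1=(D(\pi\|\nu)+2d)/\eta$, inequality (9) yields
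$$\begin{aligned}\Psi_n(\mu_n)&\le\theta_n\Psi_n(\mu_{n-1})+(1-\theta_n)m_n+(1+r_n)\delta_n\\&\le\theta_n\Psi_n(\mu_{n-1})+\delta_n+(1-\theta_n)(1-\lambda_n)C_1.\end{aligned}$$

For $n\ge2$ we have $\Psi_n\le\Psi_{n-1}$. Also $\Psi_1(\mu_0)\le D(\mu_0\|\pi)+(1-\lambda_1)C_0$, where $C_0=D(\mu_0\|\nu)/\eta$. Iterating gives
$$D(\mu_n\|\pi)-w_{0,n}D(\mu_0\|\pi)\le w_{0,n}(1-\lambda_1)C_0+\sum_{k=1}^nw_{k,n}\big(\delta_k+(1-\theta_k)(1-\lambda_k)C_1\big).$$

Take $A'=C_0+C_1+2d$. The right side is at most $A'$, because $\delta_k\le2d(1-\theta_k)$ and $\sum_{k=1}^nw_{k,n}(1-\theta_k)=1-w_{0,n}$. It is also at most $\sum_{k=1}^nw_{k,n}(\delta_k+(1-\lambda_k)A')$, because $w_{0,n}\le w_{1,n}$.

It remains to bound $A'$. The gradient of the potential of $\nu$ is $((1+\eta)L_0+\eta L_\pi)$-Lipschitz, and its norm at the origin is at most $(1+\eta)L_0\sqrt{b_0/a_0}+\eta L_\pi\sqrt{b_\pi/a_\pi}$. Together with strong convexity, this gives Lipschitz and dissipativity constants for $\nu$ that depend only on $c_i,L_i,a_i,b_i$. The estimate of $J$ in Appendix B.1, applied to the pairs $(\mu_0,\nu)$ and $(\pi,\nu)$, then gives $A'\le Cd$. ∎
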